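\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,array,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Self-Certifying Robin Green Surrogates: Continuous A-Posteriori Bounds with Resonance-Uniform Effectivity on Lipschitz Domains}
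\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang's SL-GreenNet tests a learned Robin--Helmholtz Green's function by multiplying its boundary residual by an inverse norm. The supporting theorem requires a disk, an impedance separated from resonance and a source separated from the boundary, and its effectivity bound is a condition number. We replace this test by a certificate that needs none of these restrictions. On any bounded Lipschitz domain in $\RR^d$, for wavenumber and impedance of size at most $\kappa$, we construct $O((\kappa/\delta)^{d-1})$ interior probe sources. If a surrogate has residual at most $c_\Omega\delta$ at the probes, then the Robin problem is well posed, and at every source the continuous error has computable upper and lower bounds with effectivity at most $1+\delta$. The same data determine the stability constant to relative accuracy $\delta/2$. The constants depend only on the domain, and in particular not on the distance to resonance. The error is measured by the $L^2$ norm of its Cauchy data; density and pointwise field bounds follow. On every Lipschitz domain the probe count has the optimal order among deterministic certificates that use the norm and linear functionals of the residual.
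\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}
A learned Green's function answers many source queries on one geometry, and each answer needs an error bound. For a single-layer surrogate with density $\sigma_\theta$ and residual $r=\Acal_\alpha\sigma_\theta-g$, the classical bound is
\begin{equation}\label{eq:classical}
\norm{\sigma_\theta-\sigma^*}\le\norm{\Acal_\alpha^{-1}}\,\norm r,
\qquad \Acal_\alpha=\tfrac12I+\Kcal'+\alpha\Scal .
\end{equation}
It has two weaknesses in a cavity. The continuous inverse norm is unknown on a general domain. Moreover, near a resonance it is governed by a few modes that the residual may not excite, so \eqref{eq:classical} can overestimate by an arbitrary factor. Both weaknesses can be removed with information that a Green surrogate already contains. By reciprocity, its answer for the source $y$ is an approximate dual solution for evaluation at $y$. The surrogate can therefore measure its own error at interior points, and the question is how many points are needed.

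\subsection{From discrete acceptance to continuous certificates}\label{sec:related}
Our starting point is Theorem~1 of Yang \cite{Yang}. It concerns a disk, a fixed wavenumber, constant positive impedances separated from resonance, and sources in a smaller disk. It gives discrete stability beyond an unspecified resolution, splits the residual into quadrature, tail and fit terms, and bounds the effectivity of \eqref{eq:classical} by $\cond\Acal_\alpha$. The passage from the computed estimate to a continuous certificate is left open there, as are corners and near-boundary sources.

Verified inverse norms have a long history \cite{NPW}. The closest recent result is due to Chaumont-Frelet \cite{CF}, who combines a G\aa rding inequality with approximate dual solutions. On polytopes he bounds the inf-sup constant within a factor of about two, using singular value problems on a volume space of dimension at least of order $k^d$. Guaranteed error bounds are also known for Helmholtz finite elements \cite{CEV}, Laplace boundary elements \cite{KPPRS} and neural operators \cite{HGA}; the Helmholtz constants in the last work grow near resonance. Approximating the error equation gives effectivity close to one when a stability bound is supplied \cite{SWH}. Random dual problems avoid the stability bound, at the price of a failure probability \cite{SZP}. We make three contributions.
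\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{A G\aa rding inequality with point values.} On every Lipschitz domain, $O(k^{d-1})$ interior point values make the Helmholtz Dirichlet-to-Neumann form coercive, uniformly in $k\ge1$ (Proposition~\ref{prop:probes}).
\item \textbf{Effectivity $1+\delta$ up to resonance.} A residual test at the probes proves well-posedness and encloses the stability constant. It also gives two-sided error bounds for every source (Theorem~\ref{thm:main}). Variable and complex impedances are allowed.
\item \textbf{Optimal cost.} The certificate reads $O((\kappa/\delta)^{d-1})$ numbers from a residual. No Lipschitz domain admits a deterministic certificate of smaller order (Theorem~\ref{thm:lower}).
\end{enumerate}
We know of no earlier version of these three statements. Table~\ref{tab:pos} compares them with the two closest results, and \S\ref{sec:credit} credits the techniques we borrow.

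\begin{table}[ht]
\centering\small
\caption{Positioning against the closest results.}\label{tab:pos}\vspace{0.2cm}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.3cm}>{\raggedright\arraybackslash}p{3.3cm}>{\raggedright\arraybackslash}p{4.3cm}>{\raggedright\arraybackslash}p{3.3cm}@{}}
\toprule
Work & Setting & Stability constant & Per-query effectivity\\
\midrule
\cite[Thm.~1]{Yang} & disk, with resonance and source margins & Fourier symbol; discrete estimate on other domains & $\cond\Acal_\alpha$, unbounded near resonance\\
\cite{CF} & polytopes, variable coefficients & guaranteed, factor about $2$; dimension $\gtrsim k^d$ & not addressed\\
This work & Lipschitz domains, all nonresonant impedances, all sources & guaranteed, relative error $\delta/2$; dimension $O((\kappa/\delta)^{d-1})$ & $1+\delta$, at optimal order of cost\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
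The setting is fixed in \S\ref{sec:problem}. The probes and the certificate are constructed in \S\ref{sec:method}, and the lower bound is proved in \S\ref{sec:lower}. We return to the disk in \S\ref{sec:disk} and discuss scope in \S\ref{sec:discussion}. Two auxiliary proofs are in the appendices.

\section{Problem statement}\label{sec:problem}
Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Fix $k>0$, put $k_*=\max\{k,1\}$, and let $\kappa\ge k_*$. An impedance is any $\alpha\in L^\infty(\Gamma;\CC)$ with $\norm\alpha_\infty\le\kappa$. The Green's function solves
\[
(\Delta+k^2)G(\cdot,x_0)=-\delta_{x_0}\ \text{ in }\Omega,\qquad
\Bcal G(\cdot,x_0)=0\ \text{ on }\Gamma,\qquad \Bcal=\partial_n+\alpha .
\]
We write $\norm\cdot$ for the $L^2(\Gamma)$ norm and for operator norms, $\norm\cdot_U$ for the $L^2(U)$ norm, and $|\cdot|$ for the Euclidean norm. Constants $C,c>0$ depend only on $\Omega$ unless stated otherwise. Set
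\[
\Hcal=\{u\in H^1(\Omega):(\Delta+k^2)u=0,\ \partial_nu\in L^2(\Gamma)\},\qquad
b(u)=\int_\Gamma\partial_nu\,\bar u\dd s .
\]
The form $b(u)=\norm{\nabla u}_\Omega^2-k^2\norm u_\Omega^2$ is real. Hence, with $\Bcal_0=\partial_n-\ii\kappa$,
\begin{equation}\label{eq:norm}
\norm u_\Hcal^2:=\norm{\Bcal_0u}^2=\norm{\partial_nu}^2+\kappa^2\norm u^2,
\qquad \norm{\Bcal u}\le\sqrt2\,\norm u_\Hcal .
\end{equation}
This is a norm by Green's representation formula. The Robin problem is Fredholm of index zero \cite{McLean}. Thus either $\Bcal$ has a kernel in $\Hcal$, and we call $\alpha$ \emph{resonant}, or $\Bcal:\Hcal\to L^2(\Gamma)$ is bijective. By \eqref{eq:norm} the absorbing impedance $-\ii\kappa$ is never resonant, so $\Hcal$ is a Hilbert space isometric to $L^2(\Gamma)$.

A \emph{surrogate} is any family $G_\theta(\cdot,y)=\Phi_k(\cdot,y)+u_y$ with $u_y\in\Hcal$, where $\Phi_k$ is the outgoing fundamental solution. Its residual is
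\[
r_y=\Bcal G_\theta(\cdot,y)\in L^2(\Gamma).
\]
No regularity in $y$ is assumed. The single-layer surrogates of \cite{Yang} are included, since $\Scal\sigma\in\Hcal$ and $\Bcal\Scal\sigma=\Acal_\alpha\sigma$ for $\sigma\in L^2(\Gamma)$.

\section{Method: probe sources and self-certification}\label{sec:method}

\subsection{Reciprocity}
\begin{lemma}[reciprocity with a residual]\label{lem:recip}
For every impedance, resonant or not, every $u\in\Hcal$ and every $y\in\Omega$,
\[
u(y)=\int_\Gamma G_\theta(\cdot,y)\,\Bcal u\dd s-\int_\Gamma r_y\,u\dd s .
\]
\end{lemma}
\begin{proof}
Green's representation formula and Green's second identity for $u,u_y$ give
$u(y)=\int_\Gamma(G_\theta\,\partial_nu-u\,\partial_nG_\theta)\dd s$. Add and subtract $\alpha uG_\theta$.
\end{proof}

\subsection{Point values and the boundary layer}
Let $\rho(x)=\operatorname{dist}(x,\Gamma)$, $\Omega_t=\{x\in\Omega:\rho(x)<t\}$ and $\norm v_{1,\mu}^2=\norm{\nabla v}_\Omega^2+\mu^2\norm v_\Omega^2$. There is a constant $\tau\ge1$, determined by a Lipschitz atlas, such that
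\begin{equation}\label{eq:strip}
\mu\norm v^2\le\tau\norm v_{1,\mu}^2,\qquad
\mu\norm v_{\Omega_t}^2\le\tau t\norm v_{1,\mu}^2
\qquad(v\in H^1(\Omega),\ \mu\ge1,\ t>0);
\end{equation}
see Appendix~\ref{app:strip}. In particular $|\Omega_t|\le\tau t|\Omega|$.

We use the mean value property: a Helmholtz solution has mean $j(kt)u(y)$ over $B(y,t)\subset\Omega$, where $j(z)$ is the mean of $\cos(zx_1)$ over the unit ball. Thus $|j|\le1$, and $j\ge\cos1$ on $[0,1]$.

\begin{lemma}[sampling on a cube]\label{lem:cube}
Let $T\subset\Omega$ be a cube of side $s$ with centre $y$ and inscribed ball $B$, and put $c_d=2(1+|T|/|B|)/\pi^2$. For $u\in\Hcal$,
\[
\norm u_T^2\le2s^d|u(y)|^2+c_ds^2\norm{\nabla u}_T^2 .
\]
\end{lemma}
\begin{proof}
Let $u_T,u_B$ denote means. Then $|u_B|\le|u(y)|$ and
\[
\norm{u-u_B}_T^2=\norm{u-u_T}_T^2+|T|\,|u_T-u_B|^2\le(1+|T|/|B|)\norm{u-u_T}_T^2 .
\]
The Poincar\'e constant of the cube is $s/\pi$.
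\end{proof}

The next lemma bounds interior values by the energy within a wavelength of $\Gamma$, with no loss in $k$. It is the reason that $k^{d-1}$ probes suffice.

\begin{lemma}[interior values from the boundary layer]\label{lem:layer}
Let $u\in\Hcal$, $0<\gamma\le1$, and $y\in\Omega$ with $\rho(y)\ge\gamma/k$. With $C_d$ depending only on $d$,
\[
|u(y)|^2\le C_d\,\gamma^{-d}k^{d-2}\int_{\Omega_{3/k}}\big(|\nabla u|^2+k^2|u|^2\big)\dd x .
\]
\end{lemma}
\begin{proof}
Rescale so that $k=1$, and denote the integral by $E$. Mollify the indicator of $\Omega\setminus\Omega_2$ at radius $1/2$ to obtain $\psi\in C_c^\infty(\Omega)$, and put $v=\psi u$. Then $f=(\Delta+1)v=2\nabla\psi\cdot\nabla u+u\Delta\psi$ is supported in $\Omega_3$, and
\begin{equation}\label{eq:fE}
\int|f|\,(|\nabla v|+|v|)\le C_dE .
\end{equation}
For $R\ge1$ let $a=(R^2+|x-y|^2)^{1/2}$ and $\omega=2R^2a^{-3}$. Since $v\in C_c^\infty(\RR^d)$, integration by parts gives
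\begin{align*}
\int\Big(2D^2a(\nabla v,\nabla\bar v)-\tfrac12(\Delta^2a)|v|^2\Big)&=-\re\int f\,(2\nabla a\cdot\nabla\bar v+\bar v\Delta a),\\
\int\Big((\omega+\tfrac12\Delta\omega)|v|^2-\omega|\nabla v|^2\Big)&=\re\int\omega f\bar v .
\end{align*}
We have $2D^2a\succeq\omega I$ and $|\Delta^2a|+|\Delta\omega|\le C_d'a^{-3}$, with $C_d'$ independent of $R$. Fix $R^2=\max\{1,C_d'\}$ and add the two identities. As $\nabla a$, $\Delta a$ and $\omega$ are bounded, \eqref{eq:fE} yields $\int R^2a^{-3}|v|^2\le C_dE$.

Since $u=v$ on $\Omega\setminus\Omega_3$, it follows that $\norm u^2_{B(y,\gamma)}\le C_dE$. The mean value property finishes the proof.
\end{proof}

We also need a one-sided form of the Batson--Spielman--Srivastava selection principle \cite{BSS,CDKU}. Its proof is in Appendix~\ref{app:select}.

\begin{lemma}[equal-weight selection]\label{lem:select}
Let $\ell_y$ be finitely many linear functionals on an inner product space $X$, with $|\ell_y(u)|^2\le A\norm u_X^2$ for some $A>0$. Let $(\pi_y)$ be a probability vector. For each $n\ge1$ there are $y_1,\dots,y_n$, not necessarily distinct, such that
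\[
\sum_y\pi_y|\ell_y(u)|^2\le\frac2n\Big(A\norm u_X^2+\sum_{i=1}^n|\ell_{y_i}(u)|^2\Big)\qquad(u\in X).
\]
\end{lemma}

\subsection{Probe systems}
A \emph{probe system of level $\lambda$} is a finite set $Y\subset\Omega$ with weights $w_y>0$ such that
\begin{equation}\label{eq:garding}
\lambda\norm u^2\le b(u)+\sum_{y\in Y}w_y|u(y)|^2\qquad\text{for all }u\in\Hcal .
\end{equation}
The impedance does not enter this definition.

\begin{proposition}[G\aa rding inequality with point values]\label{prop:probes}
For every $k>0$ and $\lambda\ge k_*$ there is a probe system of level $\lambda$ with
\[
|Y|\le C\lambda^{d-1},\qquad \sum_yw_y\le49\tau^2|\Omega|\lambda .
\]
The same weight bound holds for an explicit system of $O(\lambda^{d-1}+k_*^{d-1}\log(2k_*))$ lattice points.
\end{proposition}
\begin{proof}
Put $c_0=\min\{(120\sqrt d\,\tau)^{-1},(120c_d)^{-1/2}\}$ and
\[
Y(s)=\{y\in s\mathbb Z^d\cap\Omega:\rho(y)\ge\sqrt d\,s\}.
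\]
The cubes $T_y$ of side $s$ centred at these points lie in $\Omega$, have disjoint interiors, and cover $\Omega\setminus\Omega_{2\sqrt ds}$.

\textbf{(i) A weighted energy estimate.} Let $\chi=\ee^{-k_*\rho}$ and
\[
D=\norm{\chi\nabla u}_\Omega^2,\qquad M=k_*^2\norm{\chi u}_\Omega^2,\qquad W=W(u)=D+M .
\]
Test the equation with $\chi^2\bar u$. Since $|\nabla\chi|\le k_*\chi$, we get $D\le b(u)+2\sqrt{DM}+M$, and therefore $W\le2b(u)+7M$.

Take $s=c_0/k_*$, $q_y=k_*^2s^d\chi(y)^2$ and $Q=\sum_{Y(s)}q_y|u(y)|^2$. As $\norm{\chi u}_{1,k_*}^2\le2D+3M$, \eqref{eq:strip} shows that $\Omega_{2\sqrt ds}$ contributes at most $(2D+3M)/60$ to $M$. On $T_y$ the ratio $\chi^2/\chi(y)^2$ lies in $[2^{-1/2},2^{1/2}]$. By Lemma~\ref{lem:cube}, the cubes contribute at most $3Q+D/60$. Hence $M\le W/20+3Q$, and
\begin{equation}\label{eq:full}
W\le4b(u)+42Q .
\end{equation}
The bound $|\Omega_t|\le\tau t|\Omega|$ gives $\int_\Omega\chi^2\le\tau|\Omega|/(2k_*)$. Thus $q:=\sum q_y\le\tau|\Omega|k_*$.

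\textbf{(ii) Thinning.} We find $Y_0\subset Y(s)$ and weights $\tilde q_y$ with
\begin{equation}\label{eq:coarse}
W(u)\le8b(u)+\sum_{y\in Y_0}\tilde q_y|u(y)|^2,\qquad
\sum\tilde q_y\le168q,\qquad |Y_0|\le Ck_*^{d-1}.
\end{equation}
If $k\le1$, keep all of $Y(s)$ and double \eqref{eq:full}. If $k>1$, Lemma~\ref{lem:layer} gives
\[
|u(y)|^2\le C_1k^{d-2}W(u)\qquad(y\in Y(s)).
\]
Apply Lemma~\ref{lem:select} with the norm $W^{1/2}$, $\pi_y=q_y/q$ and $n=\lceil168C_1qk^{d-2}\rceil\le Ck^{d-1}$. It gives
\[
42Q\le\tfrac12W+\frac{84q}n\sum_{i=1}^n|u(y_i)|^2 ,
\]
which turns \eqref{eq:full} into \eqref{eq:coarse}.

For the explicit system, keep instead all points with
\[
\rho(y)\le H:=(2k)^{-1}\log(\ee^2+84C_1|\Omega|k^d).
\]
The discarded weights sum to at most $k^2\ee^{-2kH}|\Omega|$, so they contribute at most $W/2$ to $42Q$. Then \eqref{eq:coarse} holds with $\tilde q_y=84q_y$, except that now $|Y_0|\le|\Omega_{2H}|s^{-d}\le Ck^{d-1}\log(2k)$.

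\textbf{(iii) A fine layer.} Let $\mu=48\tau\lambda$, $s'=c_0/\mu$ and $Y_1=Y(s')\cap\Omega_{3/\mu}$. The corresponding cubes lie in $\Omega_{4/\mu}$, so $s'^d|Y_1|\le4\tau|\Omega|/\mu$. In particular $|Y_1|\le C\lambda^{d-1}$. Put
\[
D'=\norm{\nabla u}^2_{\Omega_{4/\mu}},\qquad M'=\mu^2\norm u^2_{\Omega_{2/\mu}},\qquad Q'=\mu^2s'^d\sum_{y\in Y_1}|u(y)|^2 .
\]
The cutoff $\zeta=\min\{1,(2-\mu\rho)_+\}$ equals one on $\Omega_{1/\mu}$, and $\norm{\zeta u}_{1,\mu}^2\le2D'+3M'$. Use \eqref{eq:strip} on $\Omega_{2\sqrt ds'}$ and Lemma~\ref{lem:cube} on the rest of $\Omega_{2/\mu}$. This gives $M'\le(D'+M')/20+2Q'$, that is, $19M'\le D'+40Q'$.

Since $\chi^2\ge\frac12$ on $\Omega_{4/\mu}$, we have $D'\le2W$. The trace inequality in \eqref{eq:strip} now yields
\[
\mu\norm u^2\le\tau(2D'+3M')\le\tau(3D'+7Q')\le\tau(6W+7Q').
\]
Insert \eqref{eq:coarse} and divide by $48\tau$. We obtain \eqref{eq:garding} on $Y=Y_0\cup Y_1$, with total weight at most $21q+28\tau^2|\Omega|\lambda\le49\tau^2|\Omega|\lambda$.
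\end{proof}

\subsection{An impedance-independent correction space}
Fix a tolerance $0<\delta\le1$ and a probe system from Proposition~\ref{prop:probes}, with
\[
\lambda=30\kappa/\delta,\qquad h=\sqrt2/\lambda,\qquad m=|Y| .
\]
Define $P:\Hcal\to\CC^m$ by $(Pu)_y=\sqrt{\lambda w_y}\,u(y)$. For every impedance,
\[
b(u)=\re\int_\Gamma(\Bcal u-\alpha u)\bar u\dd s\le\lambda^{-1}\norm{\Bcal u}^2+(\lambda/4+\kappa)\norm u^2 .
\]
Since $\kappa\le\lambda/4$, \eqref{eq:garding} implies
\begin{equation}\label{eq:sampling}
\norm u\le h\big(\norm{\Bcal u}^2+|Pu|^2\big)^{1/2}\qquad(u\in\Hcal).
\end{equation}

Let $G_\theta^0(\cdot,y)$, $y\in Y$, be surrogates for the absorbing impedance $-\ii\kappa$, with residuals $r_y^0$. The functions $v_y=\kappa^{-1}\im G^0_\theta(\cdot,y)$ belong to $\Hcal$, because $\im\Phi_k$ is a smooth Helmholtz solution. Let $V$ be their span, and define $L:\CC^m\to\Hcal$ by $L\xi=\sum_y\xi_y\sqrt{\lambda w_y}\,v_y$. We choose these surrogates so that
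\begin{equation}\label{eq:offline}
\varepsilon_0(1+\varepsilon_0+\norm L)\le\tfrac45,\qquad
\varepsilon_0:=\kappa^{-1}\Big(\lambda\sum_yw_y\norm{r_y^0}^2\Big)^{1/2}.
\end{equation}
This computable condition is checked once for all impedances. It can always be met, because the absorbing problem is never resonant.

\begin{lemma}[correction space]\label{lem:V}
For every $u\in\Hcal$ there is $v\in V$ with $\norm{u-v}_\Hcal^2+|P(u-v)|^2\le2\norm u_\Hcal^2$.
\end{lemma}
\begin{proof}
Let $G^0$ be the exact absorbing Green's function, and put $v_y^*=\kappa^{-1}\im G^0(\cdot,y)$. From $\partial_nG^0=\ii\kappa G^0$ we get $\Bcal_0v_y^*=\overline{G^0(\cdot,y)}$. By Lemma~\ref{lem:recip}, $v_y^*$ is the Riesz representer of evaluation at $y$. Taking imaginary parts does not increase the norm \eqref{eq:norm}, so $\norm{v_y-v_y^*}_\Hcal\le\kappa^{-1}\norm{r_y^0}$. Hence $\norm{L-P^*}\le\varepsilon_0$.

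Let $\xi=(I+PP^*)^{-1}Pu$ and $z=u-P^*\xi=(I+P^*P)^{-1}u$. Then $|\xi|\le\frac12\norm u_\Hcal$ and
\[
\norm z_\Hcal^2+|Pz|^2=(u,z)_\Hcal\le\norm u_\Hcal^2 .
\]
In the norm $(\norm\cdot_\Hcal^2+|P\cdot|^2)^{1/2}$, the vector $(L-P^*)\xi$ has length at most $\frac12\varepsilon_0(1+\norm P)\norm u_\Hcal\le\frac25\norm u_\Hcal$. Take $v=L\xi$ and note that $(7/5)^2<2$.
\end{proof}

\subsection{From probe residuals to error bounds}
For a surrogate at the impedance $\alpha$, define the probe residual $\varepsilon$ and the operator $Z:L^2(\Gamma)\to\CC^m$ by
\[
\varepsilon=\Big(\frac2\lambda\sum_yw_y\norm{r_y}^2\Big)^{1/2},\qquad
(Zr)_y=\sqrt{\lambda w_y}\int_\Gamma G_\theta(\cdot,y)\,r\dd s .
\]
The weight bound of Proposition~\ref{prop:probes} gives
\begin{equation}\label{eq:eps}
\varepsilon\le10\,\tau|\Omega|^{1/2}\max_{y\in Y}\norm{r_y}.
\end{equation}
Given $r\in L^2(\Gamma)$, let $\hat v\in V$ minimize
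\[
J(v)=\big(\norm{r-\Bcal v}^2+|Zr-Pv|^2\big)^{1/2}.
\]
The map $v\mapsto(\Bcal v,Pv)$ is injective by \eqref{eq:sampling}, so $\hat v$ is unique and linear in $r$. When $\varepsilon<1$, set
\begin{equation}\label{eq:cert}
\beta=\frac{hJ(\hat v)+\varepsilon\norm{\hat v}}{1-\varepsilon},\qquad
\widehat Tr=r-(\alpha+\ii\kappa)\hat v|_\Gamma,\qquad
\eta_\pm=\norm{\widehat Tr}\pm2\kappa\beta .
\end{equation}

\begin{theorem}[Continuous certificate with resonance-uniform effectivity]\label{thm:main}
Let $\Omega\subset\RR^d$ be a bounded Lipschitz domain, $k>0$, $\kappa\ge\max\{k,1\}$ and $0<\delta\le1$. The probes and the space $V$ above can be chosen with $\dim V\le m\le C(\kappa/\delta)^{d-1}$, and the following holds for every impedance with $\norm\alpha_\infty\le\kappa$ and every surrogate with $\varepsilon<1$. For a source $x_0\in\Omega$, write $r=r_{x_0}$ and $e=G_\theta(\cdot,x_0)-G(\cdot,x_0)$.
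\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item \textbf{Verified stability.} The impedance is nonresonant, so $G$ exists, and
\[
C_{\mathrm{stab}}:=\norm{\Bcal^{-1}}_{L^2(\Gamma)\to\Hcal}\le1+\frac{2\kappa h\,(1+\norm Z^2)^{1/2}}{1-\varepsilon}.
\]
\item \textbf{Guaranteed enclosures.} For every $x_0\in\Omega$, $\eta_-\le\norm e_\Hcal\le\eta_+$. For every $x\in\Omega\setminus\{x_0\}$,
\[
\Big|G(x,x_0)-G_\theta(x,x_0)+\int_\Gamma\big(G_\theta(\cdot,x)\,r-r_x\hat v\big)\dd s\Big|\le\beta\norm{r_x}.
\]
\item \textbf{Uniform effectivity.} If $\varepsilon\le\delta/20$, then for every $x_0\in\Omega$,
\[
(1-\delta)\norm e_\Hcal\le\eta_-\le\norm e_\Hcal\le\eta_+\le(1+\delta)\norm e_\Hcal .
\]
Moreover $\big|\norm{\widehat T}-C_{\mathrm{stab}}\big|\le\frac\delta2C_{\mathrm{stab}}$, and $\widehat T-I$ has rank at most $m$.
\item \textbf{Density error.} Suppose that $\varepsilon\le\delta/20$, that $u_{x_0}=\Scal\sigma_\theta$, and that $\Ccal=\frac12I+\Kcal'-\ii\kappa\Scal$ is invertible on $L^2(\Gamma)$. Then the exact density $\sigma^*$ exists, and $\eta_\sigma=\norm{\Ccal^{-1}\widehat Tr}+2\kappa\beta\norm{\Ccal^{-1}}$ satisfies
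\[
\norm{\sigma_\theta-\sigma^*}\le\eta_\sigma\le(1+\delta\cond\Ccal)\norm{\sigma_\theta-\sigma^*}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The bound on $m$ is Proposition~\ref{prop:probes}. Let $u\in\Hcal$ be arbitrary, and for the moment let $r=\Bcal u$. Lemma~\ref{lem:recip} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:measure}
|Pu-Zr|\le\varepsilon h^{-1}\norm u .
\end{equation}
Applying \eqref{eq:sampling} to $u-v$, we obtain for every $v\in\Hcal$
\begin{equation}\label{eq:key}
\norm{u-v}\le hJ(v)+\varepsilon\norm u,\qquad\text{hence}\qquad
\norm{u-v}\le\frac{hJ(v)+\varepsilon\norm v}{1-\varepsilon}.
\end{equation}

\textbf{(i)} The choice $v=0$ gives $\norm u\le h(1+\norm Z^2)^{1/2}\norm r/(1-\varepsilon)$. Since $\Bcal_0u=r-(\alpha+\ii\kappa)u$, we have $\norm u_\Hcal\le\norm r+2\kappa\norm u$. Thus $\Bcal$ is injective, hence bijective, with the stated bound.

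\textbf{(ii)} Put $T=\Bcal_0\Bcal^{-1}$, so that $\norm{Tr}=\norm u_\Hcal$. By \eqref{eq:key}, $\norm{u-\hat v}\le\beta$, and therefore
\begin{equation}\label{eq:T}
\norm{Tr-\widehat Tr}\le2\kappa\beta .
\end{equation}
The error $e$ lies in $\Hcal$ and $\Bcal e=r_{x_0}$. Taking $u=e$ proves the first enclosure. By Lemma~\ref{lem:recip} at $x$, the expression in the second enclosure equals $\int_\Gamma r_x(e-\hat v)\dd s$, which is at most $\beta\norm{r_x}$ in modulus.

\textbf{(iii)} Let $u$ again be arbitrary and $N=\norm u_\Hcal$, so that $\kappa\norm u\le N$. Compare $\hat v$ with the element of Lemma~\ref{lem:V}. By \eqref{eq:norm} and \eqref{eq:measure}, $J(\hat v)\le2N+\varepsilon h^{-1}\norm u$. Together with the first inequality in \eqref{eq:key}, this gives
\[
\kappa hJ(\hat v)\le(2\kappa h+\varepsilon)N,\qquad
\kappa\norm{\hat v}\le(1+2\kappa h+2\varepsilon)N .
\]
Both $\kappa h$ and $\varepsilon$ are at most $\delta/20$, so
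\begin{equation}\label{eq:width}
\eta_+-\eta_-=4\kappa\beta\le8(\kappa h+\varepsilon)\frac{1+\varepsilon}{1-\varepsilon}\,N\le\frac45\cdot\frac{21}{19}\,\delta N\le\delta N .
\end{equation}
With (ii) this proves the effectivity bounds. By \eqref{eq:T} it also gives $\norm{(T-\widehat T)r}\le\frac\delta2\norm{Tr}$ for every $r\in L^2(\Gamma)$, and $\norm T=C_{\mathrm{stab}}$. The rank bound follows from \eqref{eq:cert}.

\textbf{(iv)} Since $\Ccal=\Bcal_0\Scal$, the map $\Scal:L^2(\Gamma)\to\Hcal$ is bijective. By (i), so is $\Acal_\alpha=\Bcal\Scal$. Now $e=\Scal(\sigma_\theta-\sigma^*)$, so $\sigma_\theta-\sigma^*=\Ccal^{-1}Tr$. By \eqref{eq:T},
\[
0\le\eta_\sigma-\norm{\sigma_\theta-\sigma^*}\le4\kappa\beta\norm{\Ccal^{-1}}.
\]
Conclude with \eqref{eq:width} and $\norm e_\Hcal\le\norm\Ccal\,\norm{\sigma_\theta-\sigma^*}$.
\end{proof}

\begin{remark}[the hypotheses]
By \eqref{eq:eps}, the test in (iii) is passed whenever every probe residual is at most $\delta/(200\tau|\Omega|^{1/2})$. This threshold does not involve $k$ or $\alpha$.

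The operator $\Ccal$ in (iv) is the classical combined-field operator and does not depend on $\alpha$. It is invertible for all $k>0$ if $d\in\{2,3\}$ and $\RR^d\setminus\overline\Omega$ is connected \cite[Theorem~2.27]{CGLS}. Explicit bounds on its inverse are known for star-shaped domains \cite{CM}. Replacing $\delta$ by $\delta/\cond\Ccal$ gives effectivity $1+\delta$ in the density norm of \cite{Yang}, still uniformly in the impedance and the source.
\end{remark}

\begin{remark}[discrete-to-continuous bridge]\label{rem:bridge}
The bridge in \cite{Yang} requires corrections for stability, omitted modes and residual evaluation. The first two do not occur in \eqref{eq:cert}, which contains only point values and boundary integrals of known functions. Inequality \eqref{eq:key} holds for any $v$, so the minimization need not be exact, and upper bounds may replace $J$ and $\varepsilon$. If $r$ and $Zr$ are known up to errors $\eta_1$ and $\eta_2$, it suffices to add $\eta_1+\eta_2$ to $J$ and to move each of $\eta_\pm$ outward by $\eta_1$.
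\end{remark}

\section{Optimality of the probe count}\label{sec:lower}
An \emph{$n$-term certificate} is a deterministic map $r\mapsto\eta(r)$ that sees $r$ only through $\norm r$ and the values of $n$ linear functionals. The functionals may be chosen adaptively, with complete knowledge of $\Omega$, $k$ and $\alpha$. The bound \eqref{eq:classical} has $n=0$. The bound $\eta_+$ has $n\le3m$: it uses $Zr$ and the inner products of $r$ with $\Bcal v_y$ and $(\alpha+\ii\kappa)v_y$. Every $r\in L^2(\Gamma)$ is the residual of a surrogate, whose error is $\Bcal^{-1}r$.

\begin{theorem}[Lower bound on every Lipschitz domain]\label{thm:lower}
There are $c,\delta_0>0$, depending only on $\Omega$, with the following property. Let $\kappa\ge k_*$ and $0<\delta\le\delta_0$, and let $\alpha\in[\kappa/2,\kappa]$ be constant and nonresonant. If an $n$-term certificate satisfies
\[
\norm{\Bcal^{-1}r}_\Hcal\le\eta(r)\le(1+\delta)\norm{\Bcal^{-1}r}_\Hcal\qquad\text{for all }r\in L^2(\Gamma),
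\]
then $n\ge c(\kappa/\delta)^{d-1}$.
\end{theorem}
\begin{proof}
\textbf{(i) Diagonalization.} The map $r\mapsto(\Bcal^{-1}r)|_\Gamma$ is compact on $L^2(\Gamma)$, and it is self-adjoint by Green's identity. Choose an orthonormal eigenbasis $\phi_i$ with eigenvalues $\nu_i\to0$. Put $\Lambda_i=\nu_i^{-1}-\alpha$, with $\Lambda_i=\infty$ if $\nu_i=0$. If $\Bcal u=\sum a_i\phi_i$, then $\partial_nu=\sum(1-\alpha\nu_i)a_i\phi_i$, so
\begin{align*}
\norm u_\Hcal^2&=\sum_i s_i^2|a_i|^2,\qquad s_i^2=(1-\alpha\nu_i)^2+\kappa^2\nu_i^2\to1,\\
b(u)-t\norm u^2&=\sum_{\nu_i\ne0}(\Lambda_i-t)\nu_i^2|a_i|^2 .
\end{align*}
Thus $N(t)=\#\{i:\Lambda_i<t\}$ is the largest dimension of a subspace of $\Hcal$ on which $b-t\norm\cdot^2$ is negative definite. By \eqref{eq:garding}, evaluation at a probe system of level $t$ is injective on such a subspace. Hence $N(2\kappa)\le C\kappa^{d-1}$.

\textbf{(ii) Many intermediate modes.} Let $t\ge k_*$. Choose $p\ge ct^{d-1}$ points $z_j\in\Gamma$ at mutual distance at least $2/t$. Let $X$ be the span of the functions $(1-t|x-z_j|)_+$ on $\Omega$. Their supports are essentially disjoint, and $\Gamma\cap B(z_j,1/(2t))$ has measure at least $ct^{1-d}$. Therefore
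\[
\norm\varphi_{1,k_*}^2\le Ct\norm\varphi^2\qquad(\varphi\in X).
\]
The operator $\Delta+k^2:X\oplus H_0^1(\Omega)\to H^{-1}(\Omega)$ is Fredholm of index $p$, so its kernel has dimension at least $p$. The kernel lies in $\Hcal$ by the theorem of Ne\v cas: if $u\in H^1(\Omega)$, $\Delta u\in L^2(\Omega)$ and $u|_\Gamma\in H^1(\Gamma)$, then $\partial_nu\in L^2(\Gamma)$ \cite[Theorem~4.24]{McLean}.

Let $u\ne0$ belong to this kernel and vanish on the set $Y_0$ of \eqref{eq:coarse}. Let $\varphi\in X$ have the same trace. Then $0<W(u)\le8b(u)$. Since $\chi\ge\frac13$ on the support of $\varphi$,
\[
b(u)=\int_\Omega(\nabla u\cdot\nabla\bar\varphi-k^2u\bar\varphi)\le3W(u)^{1/2}\norm\varphi_{1,k_*}.
\]
It follows that $0<b(u)\le72\norm\varphi_{1,k_*}^2<C_2t\norm u^2$ for a suitable $C_2$. Consequently
\[
N(C_2t)\ge ct^{d-1}-Ck_*^{d-1}.
\]
Take $C_2t=\kappa/(10\delta)$. If $\delta_0$ is small, then $t\ge k_*$, and the set $\mathcal I=\{i:2\kappa\le\Lambda_i<\kappa/(10\delta)\}$ has at least $c(\kappa/\delta)^{d-1}$ elements. For $i\in\mathcal I$,
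\[
s_i^{-2}=\frac{(\Lambda_i+\alpha)^2}{\Lambda_i^2+\kappa^2}\ge1+\frac{\kappa\Lambda_i-\kappa^2}{\Lambda_i^2+\kappa^2}\ge1+\frac{2\kappa}{5\Lambda_i}\ge1+4\delta .
\]

\textbf{(iii) Indistinguishable residuals.} Suppose that $n<|\mathcal I|$. Consider the functionals chosen when $\norm r=1$ and all answers are zero. Their common kernel has codimension at most $n$, and $\eta$ takes a single value $\eta_0$ on its unit vectors.

This kernel meets the span of $\{\phi_i\}_{i\in\mathcal I}$ nontrivially, so $\eta_0\le(1+\delta)(1+4\delta)^{-1/2}<1$. It also meets the span of any $n+1$ basis vectors. As $s_i\to1$, this forces $\eta_0\ge1$, a contradiction.
\end{proof}

\section{Analytic benchmark: modal surrogates and the disk}\label{sec:disk}
The tail and fit terms of the residual decomposition need neither the disk nor a resonance margin. Let $d=2$, $B(0,R)\subset\Omega$, and $x_0=|x_0|\ee^{\ii\vartheta_0}$ with $|x_0|\le\bar\rho R$, $\bar\rho<1$. Graf's formula expands $g=-\Bcal\Phi_k(\cdot,x_0)$ as
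\[
g=\sum_{n\in\mathbb Z}g_n,\qquad
g_n=-\tfrac\ii4J_n(k|x_0|)\,\ee^{-\ii n\vartheta_0}\,\Bcal\big[H_n^{(1)}(k|x|)\ee^{\ii n\vartheta}\big].
\]

\begin{proposition}[residual decomposition without a margin]\label{prop:tail}
Suppose that $\Acal_\alpha$ is invertible, and let $\sigma^M=\Acal_\alpha^{-1}\sum_{|n|\le M}g_n$. With $C$ depending only on $(\Omega,k,\kappa,R,\bar\rho)$, every density satisfies
\[
\norm{\Acal_\alpha\sigma_\theta-g}\le C\big(\norm{\sigma_\theta-\sigma^M}+\bar\rho^{M+1}\big).
\]
\end{proposition}
\begin{proof}
The residual equals $\Acal_\alpha(\sigma_\theta-\sigma^M)-\sum_{|n|>M}g_n$, and $\norm{\Acal_\alpha}\le C$. For $n\ge1$ we have
\[
|J_n(z)|\le(z/2)^n/n!,\qquad |H_n^{(1)}(kR)|\le C(n-1)!\,(2/(kR))^n .
\]
The function $|H_n^{(1)}|$ decreases on $(0,\infty)$, and the gradient of $H_n^{(1)}(k|x|)\ee^{\ii n\vartheta}$ is bounded by $k(|H_{n-1}^{(1)}|+|H_{n+1}^{(1)}|)$. Hence $\norm{g_{\pm n}}\le C\bar\rho^n$. Sum over $n>M$.
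\end{proof}

On the disk $\Omega=B(0,R)$, $\sigma^M$ is the hybrid surrogate of \cite{Yang} with zero fit error. For $x_0\ne0$, the large-order Bessel asymptotics give $|g_n|\sim(4\pi R)^{-1}(|x_0|/R)^{|n|}$. The geometric tail is therefore sharp. It agrees with \cite[Lemma~2]{Yang} in its ratio, and it should replace the factorial tail printed in part~3 of \cite[Theorem~1]{Yang}.

The same surrogate shows why \eqref{eq:classical} had to be replaced. On the disk, for constant $\alpha$, the eigenvalues of $\Acal_\alpha$ are
\[
\tfrac{\ii\pi R}2H_n^{(1)}(kR)\big(kJ_n'(kR)+\alpha J_n(kR)\big),
\]
and they tend to $\frac12$ uniformly for bounded $\alpha$ \cite{Yang}. The error of $\sigma^M$ contains only modes $|n|>M$. For large $M$, the effectivity of \eqref{eq:classical} is thus at least $\frac14\norm{\Acal_\alpha^{-1}}$, which diverges at every resonance. The bound in Theorem~\ref{thm:main}(iv) is independent of $\alpha$. By Proposition~\ref{prop:tail}, applied at the finitely many probes, one value of $M$ passes the probe test at all nonresonant impedances.

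\section{Discussion}\label{sec:discussion}

\subsection{Relation to existing work}\label{sec:credit}
The single-layer Robin surrogate and the certification problem come from \cite{Yang}. Proving stability from a G\aa rding inequality and approximate dual solutions follows the pattern of \cite{NPW,CF}. Adding interior point conditions to remove resonances is the idea of Schenck's CHIEF method \cite{Schenck}. Inequality \eqref{eq:sampling} is a wavenumber-explicit statement of that kind for the interior Robin problem. The benefit of sampling Helmholtz solutions on the boundary was shown in \cite{CCD}.

Lemma~\ref{lem:layer} uses Morawetz multipliers in the manner of Perthame and Vega \cite{PV}. Lemma~\ref{lem:select} uses the barrier method of \cite{BSS}, with a dimension-free potential of the kind found in \cite{CDKU}. The pointwise bound in Theorem~\ref{thm:main}(ii) is an adjoint correction \cite{PG} with a computable remainder. The use of an approximate error to tighten a bound appears in \cite{SWH}.

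\subsection{Scope and limitations}
The results are analytical, and we report no experiments. The lattice constants are far from optimized. Theorem~\ref{thm:main} needs only \eqref{eq:garding} from the probes, so any smaller verified system can be substituted. The thinned system is selected using the Gram matrix of the point evaluations, once for each $(\Omega,k)$. The explicit system avoids this step at the cost of a logarithm. Many probes lie close to $\Gamma$, and direct solves may supply $G_\theta$ there.

The Nystr\"om stability and consistency statements of \cite{Yang} are bypassed rather than sharpened. An implementation must still enclose the integrals in \eqref{eq:cert} by validated quadrature (Remark~\ref{rem:bridge}). The density bound also needs one solve with $\Ccal$ and a bound on $\norm{\Ccal^{-1}}$, which parts (i)--(iii) do not. Finally, Theorem~\ref{thm:lower} concerns deterministic certificates in the norm \eqref{eq:norm}; it does not apply to randomized estimators such as \cite{SZP}.

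\section{Conclusion}
A Robin Green surrogate that is accurate at finitely many interior sources certifies the well-posedness of the problem and bounds its own error at every other source. This holds on all bounded Lipschitz domains, with effectivity $1+\delta$ at every nonresonant impedance in the prescribed range. The number of residual measurements required is of exact order $(\kappa/\delta)^{d-1}$.

\appendix
\section{The trace and strip inequalities}\label{app:strip}
Choose a finite partition of unity near $\Gamma$, subordinate to charts in which $\Omega$ is $\{x_d>\phi(x')\}$. If $\psi$ is one of its members and $s\ge0$, integration in $x_d$ gives
\[
\int|(\psi v)(x',\phi(x')+s)|^2\dd x'\le2\norm{\psi v}_\Omega\norm{\partial_d(\psi v)}_\Omega\le C\mu^{-1}\norm v_{1,\mu}^2 .
\]
Taking $s=0$ and summing over the charts proves the first inequality in \eqref{eq:strip}. For $t$ below some $t_0(\Omega)$, points of $\Omega_t$ in the support of $\psi$ have $0<s<t(1+\operatorname{Lip}(\phi)^2)^{1/2}$. Integration over $s$ proves the second inequality. For $t\ge t_0$, it follows from $\mu\norm v_\Omega^2\le\norm v^2_{1,\mu}$.

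\section{Proof of the selection lemma}\label{app:select}
Complete $X$ and project onto the span of the Riesz representers $a_y$ of the $\ell_y$. This reduces Lemma~\ref{lem:select} to finite dimensions. Put $M=\sum_y\pi_ya_ya_y^*$, so that $\tr M\le A$. For $B\succ0$ let $\Psi(B)=\tr(MB^{-1})$. We claim that if $\Psi(B)\le\frac12$, then for some $y$ the matrix
\[
B'=B-M+2a_ya_y^*
\]
is positive definite and $\Psi(B')\le\Psi(B)$.

Let $x_j\ge0$ be the eigenvalues of $B^{-1/2}MB^{-1/2}$. Their sum is at most $\frac12$, so $F=B-M\succ0$. The eigenvalues of $MF^{-1}$ are $z_j=x_j/(1-x_j)=x_j+x_jz_j$. Set $\gamma=\Psi(F)-\Psi(B)=\sum x_jz_j$. By the Cauchy--Schwarz inequality $\gamma^2\le\sum x_jz_j^2$, so
\[
\sum z_j^2=\gamma+\sum x_jz_j^2\ge\gamma+\gamma^2\ge\gamma\Big(\frac12+\sum z_j\Big).
\]
The $\pi$-averages of $a_y^*F^{-1}MF^{-1}a_y$ and $a_y^*F^{-1}a_y$ are $\sum z_j^2$ and $\sum z_j$. Hence some $y$ satisfies
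\[
a_y^*F^{-1}MF^{-1}a_y\ge\gamma\big(\tfrac12+a_y^*F^{-1}a_y\big).
\]
For this $y$, the Sherman--Morrison formula gives
\[
\Psi(B')=\Psi(F)-\frac{a_y^*F^{-1}MF^{-1}a_y}{\frac12+a_y^*F^{-1}a_y}\le\Psi(B),
\]
which proves the claim. Starting from $B=2AI$ and applying it $n$ times, we obtain
\[
2AI-nM+2\sum_{i=1}^na_{y_i}a_{y_i}^*\succ0 ,
\]
and the lemma follows. \qed

\end{document}
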